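# Pessimism Meets Extrapolation: Offline Mean-Field Multi-Agent RL with Analytic Interactions from Groups of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline Mean-Field Multi-Agent Reinforcement Learning (MF-MARL) usually require data that cover the population distribution induced by the target policy. We show that data from very small groups can replace this requirement. We assume that groups of all sizes share one transition kernel, which is a bounded analytic function of a mean embedding. At a fixed horizon $H$, the value of a shared local policy in any larger population is then a universal linear combination of its values in groups of at most $m+1$ agents, up to an error $e^{-\Omega(m)}$. The bound does not depend on the state and action spaces.

This gives a pessimistic algorithm that uses groups of $\mathcal O(\log(1/\epsilon))$ agents and $\epsilon^{-\mathcal O(\log C)}\log|\Pi|$ episodes. It competes, up to $\epsilon$, with every policy in a finite class $\Pi$ whose action probabilities are at most $C$ times those of the known behavior policy. With a finite realizable model class and a coverage condition on the small groups, $\mathcal O(H+\log(1/\epsilon))$ agents suffice for the mean-field limit. Worst-case lower bounds match the group sizes and the exponents up to constant factors. In particular, at a fixed horizon, a polynomial number of episodes can suffice only if some group has $\Theta(\log(1/\epsilon))$ agents.

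## 1 Introduction

Mean-field models describe a large system of interchangeable agents through the distribution of their states. They are a natural tool for social welfare optimization, where experiments on the whole population are rarely possible. Chen et al. (2021) therefore studied the offline problem. They combined pessimism with kernel mean embeddings, aiming at guarantees that do not deteriorate with the number of agents.

The main obstacle in this program is coverage. When every agent adopts a new policy, the population moves. A large population logged under one behavior policy, however, follows essentially one flow of distributions. Randomizing individual actions does not change this. Existing guarantees accordingly impose coverage on whole populations or joint configurations (Chen et al., 2021; Zhang et al., 2022; Makkar et al., 2026).

Small groups fluctuate widely, so individual randomization explores their configurations. Moving from small to large systems is also common in practice: the experiments of Chen et al. (2021) reuse a behavior policy trained with 15 agents in a system of 100. Yet a group of $m$ agents approximates the mean-field limit only to order $1/m$, even for smooth models. Accuracy $\epsilon$ thus seems to need about $1/\epsilon$ agents, and importance weights for such groups are exponentially large in $1/\epsilon$.

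We show that this difficulty disappears when the data contain groups of several sizes. Suppose that one kernel governs all sizes and depends analytically on a mean embedding. This covers linear, Gaussian-kernel and softmax models. Our results are as follows.

1. **Size extrapolation.** At a fixed horizon, groups of at most $m+1$ agents determine the value of a shared local policy in every larger population up to $e^{-\Omega(m)}$ (Theorem 1).
2. **Learning from action overlap.** At a fixed horizon, our algorithm SPROUT (peSsimistic extraPolation fROm small groUp Trajectories) needs groups of logarithmic size and $\epsilon^{-\mathcal O(\log C)}\log|\Pi|$ episodes. It uses the behavior policy, but no model class and no coverage of states (Theorem 2).
3. **Sharp dependence on the horizon.** With a finite realizable model class and coverage of small groups, a model-based variant learns in the mean-field limit from groups of size $\mathcal O(H+\log(1/\epsilon))$. It needs $C^{\mathcal O(H+\log(1/\epsilon))}$ episodes, times the log-size of the class (Theorem 3).
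4. **Necessity.** In the worst case, these group sizes and exponents are optimal up to constant factors. Smaller groups carry no information, and much larger groups carry too little. Over unrestricted state spaces, a single group size must be $\Omega(1/\epsilon)$. If analyticity is weakened to finite smoothness, the number of episodes becomes exponential in a power of $1/\epsilon$ (Theorem 4).

Section 2 discusses earlier work. Section 3 gives the model and the extrapolation theorem. Sections 4 and 5 present the algorithms and their guarantees, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

• **Mean-Field MARL.** Wang et al. (2020) and Chen et al. (2021) represent populations by mean embeddings. Zhang et al. (2022) use set transformers, with concentrability on joint states and actions. Makkar et al. (2026) learn equilibria offline under a transfer condition between population flows, with an error term $m^{-1/2}$ for $m$ sampled agents. In Chen et al. (2021) and Makkar et al. (2026), the recorded agents are sampled from an infinite population. Our groups are self-contained systems, namely the finite model from which Chen et al. (2021) derive their limit. Huang et al. (2024) analyze online learning under Lipschitz continuity, and we use the same kind of stability recursion.

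• **Dependence on the Population Size.** Direct approximation has error $\mathcal O(m^{-1/2})$ for Lipschitz models (Gu et al., 2021) and $\mathcal O(1/m)$ for smooth ones (Gast, 2017). Expansions in $1/m$ appear in Del Moral et al. (2009) and Gast et al. (2019). The closest result to Theorem 1 is that of Chassagneux et al. (2022), who obtain expansions and Romberg extrapolation of any fixed order for McKean–Vlasov diffusions. Fixed orders lead to groups of size polynomial in $1/\epsilon$. We let the order grow in proportion to the group size, and we know of no earlier exponential bound for general analytic interactions. Tahmasebi and Weber (2026) study size generalization under an assumption of exact transfer. Lee (2007) uses variation in group size to identify linear peer effects.

• **Extrapolation.** Combining sample sizes to cancel bias is classical (Butzer, 1953; Jiao and Han, 2020). Our nodes adapt the rounded Chebyshev nodes of Low et al. (2019), and related interpolation bounds at reciprocal integers appear in Chen, Garza-Vargas and van Handel (2024). The conformal change of variable in Lemma 3 is a standard device (Barvinok, 2016). The second part of that lemma is a signed, dimension-free relative of the simulation theorem of Nacu and Peres (2005).

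• **Offline Single-Agent RL.** We use pessimism (Jin et al., 2021) in two known forms: clipped importance weights (Bottou et al., 2013) and planning over a likelihood confidence set (Uehara and Sun, 2022). The new ingredient is the transfer between population sizes.

**Notation:** We write $\mathcal M(\mathcal Y)$ for the probability measures on $\mathcal Y$. The norm $\|\cdot\|_1$ is the total variation norm, under which probability measures have norm one. For $d\in\mathcal M(\mathcal Y)$, $\widehat d_j$ is the empirical distribution of $j$ independent draws from $d$. We set $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$, $1/\infty=0$, and $(j)_b=j(j-1)\cdots(j-b+1)$.

## 3 Mean-Field Multi-Agent RL

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel, and we write $z=(s,a)$. A model $p$ consists of kernels $p_h(\cdot\mid z,d)\in\mathcal M(\mathcal S)$ for $h\le H$, jointly measurable in $z$ and $d\in\mathcal M(\mathcal S)$. The initial law $d_1$ and the rewards $r_h:\mathcal S\to[0,1]$ are known. A policy is a sequence of local rules $\pi_h(\cdot\mid s)$ shared by all agents.

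A *$j$-group* has $j+1$ agents, whose initial states are drawn independently from $d_1$. At step $h$, independently across agents,

$$
a_{i,h}\sim\pi_h(\cdot\mid s_{i,h}),\qquad s_{i,h+1}\sim p_h(\cdot\mid s_{i,h},a_{i,h},\widehat d_{-i,h}),\qquad \widehat d_{-i,h}=\frac1j\sum_{i'\ne i}\delta_{s_{i',h}}.
$$

We call $j$ the size of the group. Its welfare per agent is $J_j(\pi)=\mathbb E\sum_{h=1}^Hr_h(s_{1,h+1})$.

**Mean-Field Limit** Starting from $d^\pi_1=d_1$, define

$$
\nu_h^\pi(\mathrm ds,\mathrm da)=d_h^\pi(\mathrm ds)\,\pi_h(\mathrm da\mid s),\qquad d^\pi_{h+1}=\int p_h(\cdot\mid z,d_h^\pi)\,\nu^\pi_h(\mathrm dz).
$$

The limiting welfare is $J_\infty(\pi)=\sum_{h=1}^H\int r_h(s)\,d^\pi_{h+1}(\mathrm ds)$.

**Remark 1.** These values include the effect of the policy on the population. The limiting flow is deterministic, so a policy that also reads the population has the same limiting value as some local policy. Unknown rewards that depend on $(z,d)$ can be included by adding to the next state a Bernoulli variable whose mean is the reward.

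**Definition 1.** A map $F$ from $\mathcal M(\mathcal Y)$ to a complex Banach space is *$(\rho,B)$-analytic* if

$$
F(d)=\Phi(\mu(d)),\qquad \mu(d)=\int\psi(y)\,d(\mathrm dy).
$$

Here $\psi$ is a measurable map into the unit ball of a separable complex Banach space. The function $\Phi$ is holomorphic, with norm at most $B$, on the open $\rho$-neighborhood of $\mu(\mathcal M(\mathcal Y))$.

A real reproducing kernel Hilbert space (RKHS) is viewed inside its complexification.

**Assumption 1** (Analytic Interaction)**.** There are $0<\rho\le1\le B$ such that, for every $h$ and $z$, the map $d\mapsto p_h(\cdot\mid z,d)$ is $(\rho,B)$-analytic into the complex measures with norm $\|\cdot\|_1$.

The embedding may depend on $(h,z)$ and need not be known. With an RKHS embedding, three examples are the following.

- *Linear.* The density $\langle\mu,v(s')\rangle$ has the form used by Chen et al. (2021). It is $(R,(1+R)\int\|v\|)$-analytic for every $R$.
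- *Gaussian kernel.* Replace $\mu$ above by its feature vector for the kernel $e^{-\|\mu-\mu'\|^2/2}$. The result is $(R,e^{R^2}\int\|v\|)$-analytic for every $R$.
- *Softmax.* A law proportional to $e^{\langle\mu,v(s')\rangle}p_0(\mathrm ds')$, with $\|v\|\le\Lambda$, is $(1/(2\Lambda),5)$-analytic.

**Theorem 1** (Size Extrapolation)**.** There are $A,c>0$, depending only on $(H,\rho,B)$, with the following property. For every integer $m\ge1$ and every $n\in\overline{\mathbb N}$ with $n\ge m$, there are real weights $w_1,\dots,w_m$, depending only on $(H,\rho,B,m,n)$, such that $\sum_j|w_j|\le Ae^m$ and

$$
\Big|J_n(\pi)-\sum_{j=1}^m w_jJ_j(\pi)\Big|\le Ae^{-cm} \tag{1}
$$

for every policy $\pi$ and every model satisfying Assumption 1.

The proof is in Appendix A. Since the weights do not depend on the model, (1) survives averaging over a random model. It therefore allows unobserved common noise whose law is the same for all sizes.

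## 4 Offline Pessimistic Extrapolation

For each $j\le m$, the dataset holds $N$ independent episodes of a $j$-group. Given the current states, agents draw their actions independently from a behavior policy $\bar\pi_h(\cdot\mid s_{i,h},\widehat d_{-i,h})$.

Our first algorithm estimates the combination in (1). Some weights are negative, so a pessimistic score needs both lower and upper estimates of $J_j(\pi)$. For this algorithm, $\bar\pi$ is known and all policies have densities with respect to one measure on $\mathcal A$.

**Algorithm 1** SPROUT

> **Input:** Data, $\bar\pi$, a finite class $\Pi$, a constant $C$, and the weights of Theorem 1 for the target size $n$.
>
> **for** each $\pi\in\Pi$ **do**
>
> 1. For each episode, let $Y\in[0,H]$ be the return averaged over its agents, and set
> $$W=\min\Big\{C^{(m+1)H},\ \prod_{i,h}\frac{\pi_h(a_{i,h}\mid s_{i,h})}{\bar\pi_h(a_{i,h}\mid s_{i,h},\widehat d_{-i,h})}\Big\}.$$
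> 2. Over the $j$-groups, let $\underline J_j$ be the average of $WY$, and let $\overline J_j$ be the average of $H-W(H-Y)$.
> 3. Set $L(\pi)=\sum_{j:\,w_j>0}w_j\underline J_j+\sum_{j:\,w_j<0}w_j\overline J_j$.
>
> **Output:** $\widehat\pi\in\operatorname{argmax}_{\pi\in\Pi}L(\pi)$.

**Model-Based Variant** Given a finite class $\mathcal P$ of models, we can extrapolate each transition separately. Pessimistic maximum likelihood does this implicitly, without using the weights or $\bar\pi$. It reads only one agent's transitions and the states of the others. Likelihoods are taken with respect to the average kernel of $\mathcal P$.

**Algorithm 2** Model-Based SPROUT

> **Input:** Data, $\mathcal P$, and $\iota=\log(mH|\mathcal P|/\delta)$.
>
> 1. Let $\ell_{h,j}(p')$ be the sum of $\log p'_h(s_{1,h+1}\mid s_{1,h},a_{1,h},\widehat d_{-1,h})$ over the $j$-groups.
> 2. Set $\widehat{\mathcal P}=\{p'\in\mathcal P:\ \ell_{h,j}(p')\ge\max_{\mathcal P}\ell_{h,j}-2\iota\ \text{ for all }h,j\}$.
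>
> **Output:** $\widehat\pi\in\operatorname{argmax}_\pi\min_{p'\in\widehat{\mathcal P}}J_\infty(\pi;p')$, where $J_\infty(\pi;p')$ is the value in model $p'$.

An approximate maximizer adds its optimization error to the bounds below.

## 5 Suboptimality of Policy Learned by SPROUT

Coverage is required only for the policy $\pi$ with which we compare.

**Assumption 2** (Action Overlap)**.** For some $C\ge2$, we have $\pi_h(a\mid s)\le C\,\bar\pi_h(a\mid s,d)$ for all $h,s,a,d$.

This condition concerns the action of a single agent. If $\mathcal A$ is finite and $\bar\pi$ is uniform, every policy satisfies it with $C=|\mathcal A|$.

**Theorem 2.** Suppose Assumption 1 holds, and let $A,c,m,n$ be as in Theorem 1. With probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$
J_n(\pi)-J_n(\widehat\pi)\le 2A\Big(e^{-cm}+He^mC^{(m+1)H}\sqrt{\frac{\log(2m|\Pi|/\delta)}{N}}\Big)
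$$

for every $\pi\in\Pi$ that satisfies Assumption 2.

**Corollary 1.** Fix $(H,\rho,B)$ and let $\epsilon\le1/2$. The bound in Theorem 2 is at most $\epsilon$ for

$$
m=\mathcal O(\log(1/\epsilon)),\qquad N=\epsilon^{-\mathcal O(\log C)}\log(2|\Pi|/\delta),
$$

uniformly in the target size $n\ge m$.

The constants that our proof gives deteriorate faster than exponentially in $H$. At least exponential deterioration is unavoidable under action overlap alone, by Theorem 4(d). To obtain group sizes linear in $H$, we ask small groups to reach the relevant states. Let $\mathbb Q_{h,j}$ be the law of $(s_{1,h},a_{1,h},s_{2,h},\dots,s_{j+1,h})$ in a logged $j$-group.

**Assumption 3** (Group Coverage)**.** For some $C\ge2$, we have $\nu_h^\pi\otimes(d_h^\pi)^{\otimes j}\le C^{j+1}\,\mathbb Q_{h,j}$ for all $h\le H$ and $j\le m$.

Each agent is allowed to cost a factor $C$. For example, suppose Assumption 2 holds with $C_1$. Suppose also that, given the preceding states, each logged agent's state at step $h$ has law at least $d_h^\pi/C_2$. Then Assumption 3 holds with $C=C_1C_2$.

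**Theorem 3.** Suppose $\mathcal P$ contains the true model and all its members satisfy Assumption 1. There are $A_0,c_0>0$, depending only on $\rho$, such that with probability at least $1-\delta$ the output of Algorithm 2 satisfies

$$
J_\infty(\pi)-J_\infty(\widehat\pi)\le A_0\Big(1+\frac B\rho\Big)^H\Big(2Be^{-c_0m}+4e^m\sqrt{\frac{C^{m+1}\iota}{N}}\Big)
$$

for every policy $\pi$ that satisfies Assumption 3.

**Corollary 2.** In the setting of Theorem 3, let $\epsilon\le1/2$.

(i) Suboptimality $\epsilon$ is reached with

$$
m=\mathcal O(H+\log(1/\epsilon)),\qquad N=C^{\mathcal O(H+\log(1/\epsilon))}\log(2|\mathcal P|/\delta),
$$

where the constants depend only on $(\rho,B)$.

(ii) Suppose that for every $R$ all kernels in $\mathcal P$ are $(R,B_R)$-analytic, as in the Gaussian-kernel example. For fixed $H$, $C$ and $(B_R)$, it suffices to take $m=o(\log(1/\epsilon))$ and $N=\epsilon^{-2-o(1)}\log(2|\mathcal P|/\delta)$.

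**No Curse of Many Agents** The target population size appears in none of these bounds. The state and action spaces enter only through $C$ and the size of $\Pi$ or $\mathcal P$. No spectral condition is placed on the embedding.

**Technical Overview** If $P$ is a polynomial of degree $k$ in a distribution, then $\mathbb EP(\widehat d_j)$ is a polynomial in $1/j$ whose value at zero is $P(d)$. Three difficulties separate this observation from Theorem 1.

First, in a general Banach space, $\mu(\widehat d_j)$ need not be close to $\mu(d)$, so we cannot expand around the limit. We instead continue analytically along segments from a fixed distribution. This gives a dimension-free polynomial approximation with error $e^{-ck}$.

Second, $c$ may be small, while the usual Richardson weights grow at a fixed exponential rate. We construct nodes of size $\mathcal O(k)$ whose weights grow only like $e^{\theta k}$, for any prescribed $\theta>0$.

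Third, composing $H$ polynomial approximations would give degree $k^H$. We avoid this by expanding the joint transition of all agents involved so far, once per step. Each additional agent then costs a geometric factor.

## 6 Lower Bounds

We now allow any list of group sizes $j_1,\dots,j_{N_{\rm tot}}$, fixed in advance, with one fully observed episode for each entry. An *instance* consists of two models, a behavior policy and two comparator policies, all known to the learner. The learner *solves* it at accuracy $\epsilon$ if, under each model and with probability at least $3/4$, its output has $J_\infty$ at least that of the better comparator minus $\epsilon$.

**Theorem 4.** The following instances have finite state spaces and two actions. In (a)–(c), let $C\ge8$ and $\epsilon\le1/24$. In those parts, every policy satisfies Assumptions 2 and 3 for all group sizes.

(a) *(Logarithmic Size.)* Let $H\ge2$, let $k$ be the largest integer with $256^k\le(5/4)^{H-2}/(6\epsilon)$, and suppose $k\ge2$. There is a $(1,3)$-analytic instance that can be solved at accuracy $\epsilon$ only if

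$$
N_{\rm tot}\ge\tfrac14C^{k-1}\qquad\text{and}\qquad k\le j_e\le k\,(4N_{\rm tot})^{1/(k-1)}\ \text{ for some episode }e.
$$

Its embedding takes values in $\ell_1$. The same holds with an RKHS embedding if $256^k$ is replaced by $(256k^{3/2})^k$.

(b) *(Several Sizes.)* Let $H=2$, and let $\mathcal J$ be the set of distinct sizes in the list. There is a $(1,3)$-analytic instance with an RKHS embedding that cannot be solved at accuracy $\frac1{24}\prod_{j\in\mathcal J}(44j)^{-1}$. Its state space depends on the list.

(c) *(Finite Smoothness.)* Let $H=2$, let $\kappa\ge1$ be an integer, and let $\epsilon$ be sufficiently small. There is an instance whose kernels have derivatives of orders $1,\dots,\kappa$, with respect to an RKHS embedding, bounded by one, and which requires $N_{\rm tot}\ge\exp(c_\kappa\epsilon^{-2/\kappa})$ at accuracy $\epsilon$. Here $c_\kappa>0$ depends only on $\kappa$.

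(d) *(Horizon under Action Overlap.)* Let $H\ge2$. There is a $(1,2)$-analytic instance, linear in $d$, in which every policy satisfies Assumption 2 with $C=2$. It cannot be solved at accuracy $1/3$ if all groups have fewer than $2^{H-1}$ agents.

The proof is in Appendix C. In the first statement of (a), $k=\Theta(H+\log(1/\epsilon))$. Thus, for $B\ge3$ and $C\ge8$, the group sizes and exponents in Corollaries 1 and 2(i) are optimal up to constant factors. For RKHS embeddings, a gap logarithmic in $H+\log(1/\epsilon)$ remains.

**Large Groups Are Not Enough** Fix $H$ and let $N_{\rm tot}$ be polynomial in $1/\epsilon$. In the first statement of (a), the factor $(4N_{\rm tot})^{1/(k-1)}$ is then bounded. The dataset must therefore contain a group of size $\Theta(\log(1/\epsilon))$. Records of much larger populations cannot replace it, even though they resemble the target more closely.

## 7 Conclusion

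For analytic interactions, a policy for an arbitrarily large population can be learned offline from groups of logarithmic size. In the worst case, such groups are necessary for polynomial sample complexity. The results rely on one kernel governing all sizes, and the algorithms search over $\Pi$ or plan over $\mathcal P$. The optimal dependence on $H$ in Theorem 1 and the exact constants in the exponents remain open.

# Supplementary Material

## A Proof of Theorem 1 — Size Extrapolation

Functions and polynomials below may be complex-valued. Call a sequence $(u_j)$ *$(D,c)$-expandable on* $I\subseteq\overline{\mathbb N}$ if there are polynomials $g_k$ of degree at most $k$ such that

$$
u_j=\sum_{k\ge0}g_k(1/j),\qquad |g_k(1/j)|\le De^{-ck}\qquad\text{for all }j\in I.
$$

When $I$ is omitted, it is $\overline{\mathbb N}$. We show that expandable sequences can be extrapolated, and then that $J_j(\pi)$ is expandable. Lemmas 1–3 are proved in Appendix D.

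**Step 1: Stable Extrapolation.**

**Lemma 1.** For every $\theta\in(0,1]$ there is an integer $M$ with the following property. For all $k\ge1$ and $n\in\overline{\mathbb N}$ with $n\ge Mk$, there are real $w_1,\dots,w_{Mk}$ such that $\sum_j|w_j|\le Me^{\theta k}$ and $\sum_jw_jg(1/j)=g(1/n)$ for every polynomial $g$ of degree at most $k$.

**Lemma 2.** For every $c>0$ there are $A',c'>0$ with the following property. For all $m\ge1$ and $n\ge m$, there are real $w_1,\dots,w_m$ such that $\sum_j|w_j|\le A'e^m$ and every $(D,c)$-expandable sequence satisfies $|u_n-\sum_jw_ju_j|\le A'De^{-c'm}$.

**Step 2: Expansion of One Analytic Function.**

**Lemma 3.** For every $\rho>0$ there are $c_1,\gamma\in(0,1]$ and $M\ge1$ such that every $(\rho,B)$-analytic $F:\mathcal M(\mathcal Y)\to\mathbb C$ has the following properties.

(i) For every $d$, the sequence $u_j=\mathbb EF(\widehat d_j)$, $u_\infty=F(d)$ is $(B,c_1)$-expandable.

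(ii) There are measurable $G_l:\mathcal Y^l\to\mathbb C$, $l\ge0$, such that for every $d$,

$$
F(d)=\sum_{l\ge0}\int G_l(y)\,d^{\otimes l}(\mathrm dy),\qquad \|G_l\|_\infty\le MBe^{-\gamma l}.
$$

If $F$ is jointly measurable in $d$ and a parameter, then $G_l$ is jointly measurable in $y$ and that parameter.

**Step 3: Propagation through Time.** Fix a policy. For $T\le j+1$, let $\mathbb P^j_{h,T}$ be the law of $(s_{1,h},\dots,s_{T,h})$ in a $j$-group. Set $\mathbb P^\infty_{h,T}=(d_h^\pi)^{\otimes T}$.

**Lemma 4.** For every $h\le H+1$ and $\theta\in(0,1]$ there are $D,c>0$, depending only on $(h,\theta,\rho,B)$, with the following property. For every $T\ge1$ and bounded measurable $f:\mathcal S^T\to\mathbb C$, the sequence $\mathbb P^j_{h,T}f$ is $(D\|f\|_\infty e^{\theta T},c)$-expandable on $\{j\in\overline{\mathbb N}:j\ge T-1\}$.

*Proof.* For $h=1$ the sequence is constant. Suppose the claim holds at step $h$ for every $\theta$. Fix $\theta$, $T$ and $f$ with $\|f\|_\infty\le1$.

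*The joint transition is analytic.* For $\mathbf z=(z_1,\dots,z_T)$ and $\lambda\in\mathcal M(\mathcal S^T)$ with marginals $\lambda_1,\dots,\lambda_T$, put

$$
F_{\mathbf z}(\lambda)=\int f(x_1,\dots,x_T)\prod_{i=1}^Tp_h(\mathrm dx_i\mid z_i,\lambda_i).
$$

Let $(\psi_i,\Phi_i)$ represent $p_h(\cdot\mid z_i,\cdot)$ as in Definition 1. On the set of embeddings, $\|\Phi_i\|_1=1$. On its $\rho/2$-neighborhood, Cauchy's estimate bounds the derivative of $\Phi_i$ by $2B/\rho$. Hence $\|\Phi_i\|_1\le1+\theta/2$ on the neighborhood of radius $\rho'=\theta\rho/(4B)$.

Embed $y\in\mathcal S^T$ as $(\psi_i(y_i))_{i\le T}$, using the maximum norm. Integration of $f$ against a product of complex measures is a multilinear form of norm at most one. Thus $F_{\mathbf z}$ is $(\rho',e^{\theta T/2})$-analytic. Lemma 3(ii) gives

$$
F_{\mathbf z}(\lambda)=\sum_{l\ge0}\int G_{l,\mathbf z}\,\mathrm d\lambda^{\otimes l},\qquad \|G_{l,\mathbf z}\|_\infty\le Me^{\theta T/2-\gamma l}. \tag{2}
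$$

Here $M$ and $\gamma$ depend only on $\rho'$. In particular, they do not depend on $T$.

*One distribution represents all the empirical measures.* Let $s_1,\dots,s_{j+1}$ be the states at step $h$, and call the agents $o>T$ outsiders. Let $\lambda$ be uniform on the following list of $j$ points of $\mathcal S^T$:

- the point $(s_o,\dots,s_o)$ for each of the $j+1-T$ outsiders;
- the point $(s_{1+\sigma},\dots,s_{T+\sigma})$ for each shift $\sigma=1,\dots,T-1$, with indices modulo $T$.

The $i$-th marginal of $\lambda$ is exactly $\widehat d_{-i,h}$. Since agents move independently, $\mathbb P^j_{h+1,T}f=\mathbb EF_{\mathbf z}(\lambda)$, where $\mathbf z$ collects the state-action pairs of the first $T$ agents.

*Counting patterns.* The $l$-th integral in (2) averages over $j^l$ sequences of entries of this list. The *pattern* $\tau$ of a sequence keeps its shifts and renames its outsiders $T+1,T+2,\dots$ in order of first appearance. Let $\mathcal T_l$ be the finite set of all patterns of length $l$, with no restriction on the number of outsiders. A pattern with $b=b(\tau)$ distinct outsiders has probability

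$$
\frac{(j+1-T)_b}{j^l}=q_\tau(1/j),\qquad q_\tau(x)=x^{l-b}\prod_{t=0}^{b-1}\big(1-(T-1+t)x\big).
$$

The polynomial $q_\tau$ has degree at most $l$. For $j\ge T-1$, the numbers $q_\tau(1/j)$ are nonnegative and sum to one over $\mathcal T_l$. They vanish unless $j\ge T+b-1$.

Evaluate $G_{l,\mathbf z}$ at the points specified by $\tau$, and integrate $a_i\sim\pi_h(\cdot\mid s_i)$ for $i\le T$. This defines a function $f_\tau$ of $T+b$ states. It does not depend on $j$ and obeys the bound in (2). By exchangeability,

$$
\mathbb P^j_{h+1,T}f=\sum_{l\ge0}\sum_{\tau\in\mathcal T_l}q_\tau(1/j)\,\mathbb P^j_{h,T+b(\tau)}f_\tau, \tag{3}
$$

where terms with $q_\tau(1/j)=0$ are omitted.

Identity (3) also holds for $j=\infty$. Indeed, $q_\tau(0)=1$ for the unique pattern with $l$ distinct outsiders, and $q_\tau(0)=0$ otherwise. So (3) becomes the expectation of (2) with $\mathbf z\sim(\nu_h^\pi)^{\otimes T}$ and $\lambda$ the law of $(x,\dots,x)$, $x\sim d_h^\pi$.

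*Summing the expansions.* Apply the induction hypothesis to each $f_\tau$ with $\theta'=\min\{\theta,\gamma\}/2$. It gives constants $D',c'$ and polynomials $g_{\tau,k'}$. Define

$$
g_k=\sum_{l+k'=k}\ \sum_{\tau\in\mathcal T_l}q_\tau\,g_{\tau,k'},
$$

which has degree at most $k$. For $j\ge T-1$, the induction bound applies to every term with $q_\tau(1/j)\neq0$. Since $b\le l$,

$$
|g_k(1/j)|\le\sum_{l+k'=k}D'Me^{\theta T/2-\gamma l}e^{\theta'(T+l)-c'k'}\le D'M(k+1)\,e^{\theta T}e^{-\min\{\gamma/2,\,c'\}k}.
$$

The same estimate shows absolute convergence, so (3) equals $\sum_kg_k(1/j)$. Halving the decay rate and enlarging the constant absorbs the factor $k+1$. □

**Step 4: Completing the Proof.** For all $j\in\overline{\mathbb N}$ we have $J_j(\pi)=\sum_{h=1}^H\mathbb P^j_{h+1,1}r_h$. By Lemma 4 with $T=\theta=1$, this sequence is $(D,c)$-expandable with constants depending only on $(H,\rho,B)$. Lemma 2 now gives Theorem 1. □

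## B Proofs of the Learning Guarantees

### B.1 Proof of Theorem 2 and Corollary 1

Fix $\pi\in\Pi$ and $j\le m$. By a change of measure, $\mathbb E[WZ]\le\mathbb E_\pi[Z]$ for every nonnegative function $Z$ of an episode. Under Assumption 2 the clipping is inactive and equality holds. Taking $Z=Y$ and $Z=H-Y$ gives

$$
\mathbb E\underline J_j\le J_j(\pi)\le\mathbb E\overline J_j.
$$

Hence $\mathbb EL(\pi)\le\sum_jw_jJ_j(\pi)$, with equality under Assumption 2.

The scores use at most $m|\Pi|$ averages, each of $N$ independent variables with range at most $HC^{(m+1)H}$. Set

$$
\eta=Ae^{-cm}+Ae^mHC^{(m+1)H}\sqrt{\log(2m|\Pi|/\delta)/N}.
$$

By Hoeffding's inequality and Theorem 1, the following hold together with probability at least $1-\delta$. Every $\pi\in\Pi$ has $L(\pi)\le J_n(\pi)+\eta$. Every $\pi\in\Pi$ satisfying Assumption 2 also has $L(\pi)\ge J_n(\pi)-\eta$. For such a policy,

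$$
J_n(\pi)\le L(\pi)+\eta\le L(\widehat\pi)+\eta\le J_n(\widehat\pi)+2\eta.
$$

For Corollary 1, we may assume $A\geq1$. Take $m=\lceil c^{-1}\log(4A/\epsilon)\rceil$ and $N\ge(4AH/\epsilon)^2e^{2m}C^{2(m+1)H}\log(2m|\Pi|/\delta)$. □

### B.2 Proof of Theorem 3 and Corollary 2

**Step 1: Accuracy on Small Groups.** This is the standard likelihood argument (Zhang, 2006). Let $p$ be the true model, and put

$$
D_{h,j}(p')=\mathbb E_{\mathbb Q_{h,j}}\big\|(p'_h-p_h)(\cdot\mid s_{1,h},a_{1,h},\widehat d_{-1,h})\big\|_1^2.
$$

For probability densities, $\int\sqrt{ff'}\le1-\|f-f'\|_1^2/8$. Independence of the episodes gives

$$
\mathbb E\exp\big(\tfrac12[\ell_{h,j}(p')-\ell_{h,j}(p)]\big)\le\exp\big(-ND_{h,j}(p')/8\big).
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\tfrac12[\ell_{h,j}(p')-\ell_{h,j}(p)]\le\iota-ND_{h,j}(p')/8\qquad\text{for all }p',h,j.
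$$

On this event $p\in\widehat{\mathcal P}$, and every $p'\in\widehat{\mathcal P}$ has $D_{h,j}(p')\le16\iota/N$.

**Step 2: Transfer to the Limit.** Apply Lemmas 3(i) and 2 to $d\mapsto\int f(x)\,p'_h(\mathrm dx\mid z,d)$, and take the supremum over $|f|\le1$. We obtain weights, the same for all $p'\in\mathcal P$, $h$, $z$ and $d$, such that

$$
\Big\|p'_h(\cdot\mid z,d)-\sum_{j\le m}w_j\,\mathbb E\,p'_h(\cdot\mid z,\widehat d_j)\Big\|_1\le A_0Be^{-c_0m},\qquad\sum_j|w_j|\le A_0e^m. \tag{4}
$$

Fix $p'\in\widehat{\mathcal P}$. Use (4) for both $p'$ and $p$ with $d=d^\pi_h$, and average over $z\sim\nu_h^\pi$. The Cauchy–Schwarz inequality, Assumption 3 and Step 1 give

$$
\int\big\|(p'_h-p_h)(\cdot\mid z,d_h^\pi)\big\|_1\,\nu_h^\pi(\mathrm dz)\le\xi:=2A_0Be^{-c_0m}+4A_0e^m\sqrt{C^{m+1}\iota/N}.
$$

**Step 3: Stability and Pessimism.** The set of embeddings is convex, and $\|\mu(d)-\mu(d')\|\le\|d-d'\|_1$. By Cauchy's estimate, every kernel in $\mathcal P$ is therefore $(B/\rho)$-Lipschitz in $d$.

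Let $\Delta_h$ be the $\|\cdot\|_1$-distance between the flows of $\pi$ in $p'$ and $p$. Change in turn the law of $z$, the population argument and the kernel. This gives

$$
\Delta_1=0,\qquad\Delta_{h+1}\le(1+B/\rho)\Delta_h+\xi.
$$

Since $B/\rho\ge1$, we have $\Delta_{h+1}\le(1+B/\rho)^h\xi$, and

$$
|J_\infty(\pi;p')-J_\infty(\pi)|\le\tfrac12\sum_{h=1}^H\Delta_{h+1}\le(1+B/\rho)^H\xi.
$$

Finally, $p\in\widehat{\mathcal P}$ implies

$$
J_\infty(\widehat\pi)\ge\min_{p'\in\widehat{\mathcal P}}J_\infty(\widehat\pi;p')\ge\min_{p'\in\widehat{\mathcal P}}J_\infty(\pi;p')\ge J_\infty(\pi)-(1+B/\rho)^H\xi.
$$

This proves Theorem 3. Choosing first $m$ and then $N$ so that each term is at most $\epsilon/2$ gives Corollary 2(i).

For Corollary 2(ii), fix $R>4e$. In the proof of Lemma 3 we may use $\varphi(\zeta)=R\zeta/2$, so the $k$-th term of the expansion is at most $B_R(2/R)^k$. Lagrange extrapolation to zero from $1,1/2,\dots,1/m$ is exact for degrees below $m$. Its weights are $(-1)^{m-j}\binom mjj^m/m!$, whose absolute values sum to at most $(2e)^m$.

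Thus (4) holds with error $4B_R(4e/R)^m$ and weight sum $(2e)^m$. Repeating Steps 2 and 3, it suffices to take

$$
m=\frac{\log(1/\epsilon)}{\log(R/4e)}+\mathcal O(1),\qquad N=\mathcal O\big(\epsilon^{-2}(4e^2C)^m\iota\big).
$$

Since $R$ is arbitrary, the claim follows. □

## C Proof of Theorem 4 — Lower Bounds

### C.1 A Common Construction

Parts (a)–(c) use the states $\{\mathrm{start},\mathrm{out},\mathrm{good},\mathrm{bad}\}\cup\mathcal X$, with $\mathcal X$ finite, and the actions $\{0,1\}$. All agents begin at start. Arriving in $\mathcal X$ pays $4\epsilon$, arriving at good pays $1$, and other rewards are zero.

The two models are indexed by $\vartheta\in\{0,1\}$. They involve a function $F$ and a baseline $\beta\in\{0,1/4\}$, where $\beta=1/4$ is used only when $H=2$.

- At step 1, action 1 leads to a uniform point of $\mathcal X$, and action 0 leads to out.
- At steps $h\ge2$, the next state is good or bad. Action 1 leads to each with probability $1/2$.
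- At step 2, action 0 leads to bad with probability $\beta+\vartheta F(d)$.
- At steps $h\ge3$, action 0 keeps a bad agent bad. It sends any other agent to bad with probability $d(\mathrm{bad})$.

The behavior policy takes action 1 with probability $q=2/C\le1/4$ at step 1, and is uniform afterwards. The two comparators take action 0 or action 1 at step 1, and action 0 afterwards. A policy that first takes action 1 with probability $y$ produces the step-2 distribution

$$
d^{(y)}=y\,\mathrm{Unif}(\mathcal X)+(1-y)\,\delta_{\rm out}.
$$

**Coverage.** Assumption 2 holds for every policy. At steps 1 and 2 the logged states are independent, and the density ratio in Assumption 3 is at most $2(C/2)^{j+1}$. At later steps, given the preceding states, each agent independently reaches each of good and bad with probability at least $1/4$. The ratio is then at most $2\cdot4^{j+1}$. Both bounds are at most $C^{j+1}$.

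**Separation.** We will choose $F$ so that

$$
F(d^{(0)})=0,\qquad F(d^{(y)})\ge6\epsilon(4/5)^{H-2}\quad\text{for }y\ge1/2. \tag{5}
$$

In model 0, a policy with $y\le1/2$ is at least $2\epsilon$ worse than the comparator with $y=1$.

In model 1, the comparator with $y=0$ earns $H-1-\beta$. Consider any policy with $y>1/2$, and let $x_h$ be its mass at bad at step $h$. Then $x_3\ge\min\{\beta+F(d^{(y)}),1/2\}$. For $h\ge3$,

$$
x_{h+1}\ge\tfrac12x_h+(1-x_h)\min\{x_h,\tfrac12\}\ge\min\{\tfrac54x_h,\tfrac14\}.
$$

By (5) and $6\epsilon\le1/4$, we get $x_{H+1}\ge\beta+6\epsilon$. The policy earns at most $4\epsilon+H-1-x_{H+1}$, so it is at least $2\epsilon$ worse than the comparator.

**Information.** For a learner that solves the instance, the event $\{y>1/2\}$ has probability at least $3/4$ in model 0 and at most $1/4$ in model 1. Couple the two datasets so that they agree unless some step-2 transition differs. A union bound shows that solving the instance requires

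$$
\sum_{e=1}^{N_{\rm tot}}(j_e+1)\,\mathbb E|F(\widehat d_{j_e})|\ge\tfrac12, \tag{6}
$$

where $\widehat d_j$ is sampled from $d^{(q)}$. Below we write $y(d)=d(\mathcal X)$.

### C.2 Proof of Part (a)

Take $|\mathcal X|=k$, $\beta=0$, the one-hot embedding in $\ell_1$, and

$$
F(d)=8^{-k}\,(y(d)-q)^{2k}\prod_{x\in\mathcal X}k\,d(x).
$$

On the complex 1-neighborhood of the simplex, $|y-q|\le2$, and the product has modulus at most $2^k$ by the AM–GM inequality. So $|F|\le1$ there, and all kernels are $(1,3)$-analytic. For $y\ge1/2$ we have $F(d^{(y)})\ge8^{-k}16^{-k}2^{-k}=256^{-k}$, which gives (5).

Let $X=j\,y(\widehat d_j)\sim\mathrm{Bin}(j,q)$. Then $F(\widehat d_j)=0$ unless $X\ge k$. In particular, groups with $j<k$ contribute nothing to (6). For $X\ge k$ we have $X^k\le e^k(X)_k$, so

$$
\mathbb EF(\widehat d_j)\le8^{-k}e^k\,\mathbb E(X)_k/j^k\le(e/4C)^k.
$$

Integrating Hoeffding's tail bound also gives

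$$
\mathbb EF(\widehat d_j)\le8^{-k}\,\mathbb E(X/j-q)^{2k}\le8^{-k}\frac{2\,k!}{(2j)^k}\le(k/8j)^k.
$$

Put $t=\max\{C,j/k\}$. Since $j+1\le2kt$ and $k(e/4)^k\le1$, we obtain $(j+1)\mathbb EF(\widehat d_j)\le2t^{1-k}$. By (6), some episode has $j\ge k$ and $t^{k-1}\le4N_{\rm tot}$. Both conclusions follow.

For the RKHS version, use the one-hot embedding in $\ell_2$. On its 1-neighborhood, both $|y-q|$ and the sum of the moduli of the $\mathcal X$-coordinates are at most $2\sqrt k$. Replace $8^{-k}$ by $(8k^{3/2})^{-k}$ and repeat the argument. □

### C.3 Proofs of Parts (b) and (c)

Let $e_0$ and $(e_x)_{x\in\mathcal X}$ be orthonormal. Use $\psi(x)=(e_0+e_x)/\sqrt2$ on $\mathcal X$ and $\psi=0$ elsewhere. For $u=\mu(d)$,

$$
y(d)=\sqrt2\,u_0,\qquad\chi(d):=\sum_{x\in\mathcal X}d(x)^2=2\sum_{x\in\mathcal X}u_x^2.
$$

Every empirical distribution $\widehat d_j$ satisfies $\chi\ge y/j$. Equality holds when no point of $\mathcal X$ is drawn twice.

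**Part (b).** Take $\beta=1/4$ and

$$
F(d)=\frac14\prod_{j\in\mathcal J}\frac{y(d)/j-\chi(d)}{11}.
$$

For complex $u$ with $\|u\|\le2$, each numerator has modulus at most $2\sqrt2+8\le11$. Hence $|F|\le1/4$, and the kernels are well defined and $(1,3)$-analytic.

Suppose $|\mathcal X|\ge2\max\mathcal J$ and $y\ge1/2$. At $d^{(y)}$, the $j$-th numerator is $y/j-y^2/|\mathcal X|\ge1/(4j)$. So (5) holds with $\epsilon=\frac1{24}\prod_{j\in\mathcal J}(44j)^{-1}$.

For $j\in\mathcal J$, the value $F(\widehat d_j)$ vanishes unless some point of $\mathcal X$ is drawn twice. This has probability at most $j^2/|\mathcal X|$. Thus (6) fails when $\mathcal X$ is large enough. □

**Part (c).** Fix smooth functions $\phi_1,\phi_2:\mathbb R\to[0,1]$. Let $\phi_1$ equal 0 below $3/8$ and 1 above $1/2$. Let $\phi_2$ equal 1 below $1/8$ and 0 above $3/8$. Take $\beta=0$, $|\mathcal X|=8k$ and

$$
F(d)=6\epsilon\,\phi_1(y(d))\,\phi_2(k\chi(d)).
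$$

Then (5) holds. The map $v\mapsto\phi_2(2\|v\|^2)$ has derivative bounds that do not depend on the dimension. After rescaling by $\sqrt k$, the derivatives of the kernels of orders $1,\dots,\kappa$ are at most $A_\kappa\epsilon k^{\kappa/2}$, for a constant $A_\kappa$. Choose $k=\lfloor(A_\kappa\epsilon)^{-2/\kappa}\rfloor$.

If $F(\widehat d_j)>0$, then $y>3/8$ and $ky/j<3/8$, so $j>k$. Since $q\le1/4$, Hoeffding's inequality gives, for $j>k$,

$$
(j+1)\,\mathbb EF(\widehat d_j)\le(j+1)e^{-j/32}\le64e^{-k/64}.
$$

By (6), $N_{\rm tot}\ge e^{k/64}/128$. □

### C.4 Proof of Part (d)

The states are the subsets of $\{1,\dots,4^H\}$, together with two terminal states paying 0 and 1. Each agent starts with a uniformly random singleton. At steps $h<H$, whatever its action, an agent replaces its set by the union of that set with one drawn from $d$. A drawn terminal state counts as the empty set. This kernel is linear in $d$ and $(1,2)$-analytic for the one-hot embedding in $\ell_1$.

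At step $H$, an agent earns 1 exactly when its set has $2^{H-1}$ elements and its action equals $\vartheta$. All other rewards are zero. The behavior policy is uniform, and the comparators are the two constant actions.

In a group with fewer than $2^{H-1}$ agents, no set reaches this size. The data therefore have the same law under both models.

In the mean-field limit, the set at step $H$ consists of $2^{H-1}$ independent uniform draws. They are distinct with some probability $\sigma\ge7/8$. The better comparator earns $\sigma$ in each model, while the values of any one policy in the two models sum to $\sigma$. So no policy is within $1/3$ of the better comparator in both models. □

## D Proofs of Supporting Lemmas for Theorem 1

### D.1 Proof of Lemma 1

Choose $\alpha\in(0,1]$ with $2\alpha\log(2e/\alpha)\le\theta/2$. Set $a=\lceil\alpha k\rceil$ and $K=a+k\le2k$. For the $k+1$ indices $i=a,\dots,K$, put

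$$
y_i=K^3/i^2,\qquad j_i=\lfloor y_i\rfloor.
$$

Then $1\le j_i\le8k/\alpha^2$. The function $K^3/t^2$ has slope at most $-2$ on $(0,K]$, so $|y_i-y_l|\ge2|i-l|$. Consequently, for $i\ne l$,

$$
|j_i-j_l|\ge|y_i-y_l|\Big(1-\frac1{2|i-l|}\Big)>0. \tag{7}
$$

Let $w_{j_i}$ be the Lagrange basis polynomial of the node $1/j_i$, evaluated at $1/n$. Set the other weights to zero. These weights are exact for degree at most $k$.

If $n\ge8k/\alpha^2$, then $1/n$ lies between zero and every node. Each weight is then bounded in modulus by its value for $n=\infty$. Using (7) and $(1-\frac1{2t})^{-1}\le\frac{t+1}t$,

$$
|w_{j_i}|\le\prod_{l\ne i}\frac{j_i}{|j_i-j_l|}\le(k+1)^2\prod_{l\ne i}\frac{y_i}{|y_i-y_l|}=(k+1)^2\prod_{\substack{a\le l\le K\\ l\ne i}}\frac{l^2}{|l^2-i^2|}.
$$

Over the full range $1\le l\le K$, $l\ne i$, the last product would equal

$$
\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2.
$$

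Removing the factors with $l<a$ multiplies it by

$$
\prod_{l<a}\frac{i^2-l^2}{l^2}\le\Big(\frac{K^a}{a!}\Big)^2\le\Big(\frac{eK}a\Big)^{2a}\le\Big(\frac{2e}\alpha\Big)^{2\alpha k+2}.
$$

Therefore $\sum_j|w_j|\le2(k+1)^3(2e/\alpha)^2e^{\theta k/2}$. This is at most $Me^{\theta k}$ for a sufficiently large integer $M\ge8/\alpha^2$ depending only on $\theta$. □

### D.2 Proof of Lemma 2

We may assume $c\le1$. Take $M$ from Lemma 1 with $\theta=c/2$, and let $k=\lfloor m/M\rfloor$. If $k\ge1$, use the weights of that lemma. They reproduce $g_0,\dots,g_k$ exactly, so

$$
\Big|u_n-\sum_jw_ju_j\Big|\le(1+Me^{ck/2})\,\frac{De^{-c(k+1)}}{1-e^{-c}}\le\frac{2MD}{1-e^{-c}}\,e^{-cm/(2M)}.
$$

If $k=0$, take all weights zero. The final bound still holds, because $|u_n|\le D/(1-e^{-c})$ and $m<M$. In both cases $\sum_j|w_j|\le Me^m$. □

### D.3 Proof of Lemma 3

**Polynomial Decomposition.** Fix $d_0\in\mathcal M(\mathcal Y)$ and write $\mu_0=\mu(d_0)$. Let $U\subset\mathbb C$ be the open $\rho/2$-neighborhood of $[0,1]$. By the Riemann mapping theorem, there is a holomorphic $\varphi$ from the unit disc to $U$ with $\varphi(0)=0$ and $\varphi(\zeta_0)=1$ for some $\zeta_0\in(0,1)$. Both $\varphi$ and $\zeta_0$ depend only on $\rho$.

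Since $\|\mu(d)-\mu_0\|\le2$ and the set of embeddings is convex, the function

$$
\zeta\mapsto\Phi\big(\mu_0+\varphi(\zeta)(\mu(d)-\mu_0)\big)=\sum_{k\ge0}a_k(d)\,\zeta^k
$$

is holomorphic and bounded by $B$ on the disc. Thus $|a_k(d)|\le B$. With $P_k=\zeta_0^ka_k$ and $c_1=\min\{1,-\log\zeta_0\}$,

$$
F=\sum_{k\ge0}P_k,\qquad\sup_d|P_k(d)|\le Be^{-c_1k}. \tag{8}
$$

Because $\varphi(0)=0$, each $P_k(d)$ is a fixed linear combination of the following quantities with $i\le k$:

$$
\partial_t^iF((1-t)d_0+td)\big|_{t=0+}=\int D^i\Phi(\mu_0)\big[\psi(y_1)-\mu_0,\dots,\psi(y_i)-\mu_0\big]\,d^{\otimes i}(\mathrm dy).
$$

The right side shows that $P_k(d)=\int\phi_k(y)\,d^{\otimes k}(\mathrm dy)$ for a bounded measurable $\phi_k$. The left side is a limit of finite differences of $F$, which gives measurability in any parameter.

**Part (i).** Expand $P_k(\widehat d_j)$ over its $j^k$ index sequences. Group them by the partition $\tau$ of $\{1,\dots,k\}$ that records equal indices. Then

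$$
\mathbb EP_k(\widehat d_j)=\sum_\tau\frac{(j)_{|\tau|}}{j^k}\,\phi_{k,\tau},
$$

where $\phi_{k,\tau}$ is the mean of $\phi_k$ with one independent draw from $d$ for each block.

This is a polynomial $g_k(1/j)$ of degree at most $k$. Only the partition into singletons contributes at $1/j=0$, so $g_k(0)=P_k(d)$. Together with (8), this proves (i).

**Part (ii).** Take $M$ from Lemma 1 with $\theta=c_1/2$. For $k\ge1$, let $w_j^{(k)}$ be its weights for $n=\infty$, and define

$$
G_{Mk}(y_1,\dots,y_{Mk})=\sum_{j\le Mk}w^{(k)}_jP_k\Big(\frac1j\sum_{i\le j}\delta_{y_i}\Big).
$$

Its integral against $d^{\otimes Mk}$ is $\sum_jw_j^{(k)}g_k(1/j)=g_k(0)=P_k(d)$. By (8), $\|G_{Mk}\|_\infty\le MBe^{-c_1k/2}$. Let $G_0=P_0$, and let all other $G_l$ be zero. The claim follows with $\gamma=c_1/(2M)$. □
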